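# The largest error correction capability of one bit-flipping iteration, and the rate at which cycles of length four start to help

Claude

*Autonomous unpublished manuscript*

**Abstract**—A single iteration of parallel bit flipping is of interest in code-based cryptography because its error correction capability can be certified for each parity-check matrix. We ask how large this capability can be over all binary $r\times n$ matrices, and whether the best matrices need cycles of length $4$. For $n>r$ and $r\to\infty$, we prove that it is at most
$$(1+o(1))\max\left\{\frac{r}{2\sqrt n},\ \frac14\sqrt{r\left(1+\frac rn\right)}\right\},$$
with no assumption on regularity, sparsity or decoding thresholds. For design rates up to $2/3$, matrices without cycles of length $4$ attain this bound asymptotically. For every design rate above $5/7$, instead, we give infinitely many matrices that outperform, by a constant factor, all matrices of the same size without such cycles. The exact constant at a fixed rate above $2/3$ remains open, but our bounds on it differ by less than $12\%$. We also obtain lower bounds for disjunct matrices and for the keys of cryptosystems with failure-free single-iteration decoding.

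**Index Terms**—Bit flipping decoder, code-based cryptography, disjunct matrices, error correction capability, girth, MDPC codes.

## I. Introduction

Cryptosystems based on moderate-density parity-check (MDPC) codes [1] decrypt through variants of Gallager's bit flipping (BF) algorithm [2]. Decoding failures reveal information on the secret key [3]. It is therefore useful to know that all errors up to some weight are corrected.

Such guarantees are available for one parallel iteration. Tillich [4] showed that $\lfloor v/(2\delta)\rfloor$ errors are corrected when the columns have weight $v$ and any two of them overlap in at most $\delta$ positions. Santini, Battaglioni, Baldi and Chiaraluce [5] allow a different threshold for each bit, refine the guarantee by considering several columns at once, and compare the results for different girths. In their comparison, girth $6$ gives $\lfloor v/2\rfloor$ errors, and cycles of length $4$ appear as a defect of randomly generated keys.

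That comparison is made at fixed column weight. The cost of a code, however, is mostly determined by the size of its parity-check matrix, and a matrix with cycles of length $4$ can have heavier columns. This suggests the following question: *what is the largest capability that the decoder in [5] can have on an $r\times n$ matrix, and can cycles of length $4$ increase it?*

We are not aware of previous work on this question. The codes in [6] have the smallest column intersection for their size and column weight, but the weight is not optimized. In [7] the code is fixed, and one asks how many checks are needed to reach half its minimum distance.

The closest results concern $d$-disjunct matrices, in which no column is covered by $d$ others [8]. Erdős, Frankl and Füredi [9] conjectured that such a matrix needs about $d^2$ rows when $n>r$. After the bound $r\ge\frac{15+\sqrt{33}}{24}d^2$ in [10], the conjecture was settled by Huang and Liu [11], who proved $r\ge d^2+d+2$, and by Hu and Zhang [12], who proved $r\ge(d+1)^2$. These bounds do not grow with $n/r$. Bounds depending on $n$ are given in [13] under restrictions on the column weights.

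We answer the question asymptotically for all design rates up to $2/3$, where cycles of length $4$ turn out to give no advantage. We then show that they do give an advantage above $5/7$, for infinitely many sizes.

The upper bound is a weighted form of Johnson's counting argument [14]. Its main ingredient is a covering lemma for hypergraphs with arbitrary codegrees, in the tradition of the theorems of Frankl–Rödl and Pippenger [15] and of Kahn–Kayll [16]. Our proof of this lemma uses the dimension count of iterated rounding [17]. It also uses the idea, found in [18], of leaving some dimensions free to control second-order effects. The results in [10]–[12] serve only for comparison.

Section II fixes the notation. Section III gives the constructions, and Section IV proves the upper bound and compares it with earlier results. Section V deals with the quasi-cyclic codes used in cryptography, and Section VI concludes. The covering lemma is proved in the appendices.

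## II. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values. The restriction of a vector $\mathbf a$ to a set $Q$ is $\mathbf a_Q$.

### A. Parity-check matrices

Let $\mathbf H\in\mathbb F_2^{r\times n}$ with $n>r$. We put $\rho=r/n$, so the design rate is $R=1-\rho$. Column $i$ has support $A_i$ and weight $v_i$. The maximum column intersection is $\delta=\max_{i\ne j}|A_i\cap A_j|$. The Tanner graph has no cycle of length $4$ exactly when $\delta\le1$.

**Definition 1.** The *cover number* $\tau(\mathbf H)$ is the least $m$ such that some $A_i$ is contained in the union of the supports of $m$ other columns.

Thus $\mathbf H$ is $d$-disjunct exactly when $\tau(\mathbf H)>d$. Since $n>r$, some column meets no row of weight one, so $\tau(\mathbf H)\le r$.

### B. Bit flipping decoding

We use the single-iteration decoder of [5]. For an error vector $\mathbf e$, let $\sigma_i$ be the number of unsatisfied checks in $A_i$. Given thresholds $b_i\in[1,v_i]$, the decoder returns the vector with support $\{i:\sigma_i\ge b_i\}$. It corrects $\mathbf e$ if this vector equals $\mathbf e$.

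**Definition 2.** The *capability* $t(\mathbf H)$ is the largest $t$ for which some choice of thresholds corrects all errors of weight at most $t$. It is $0$ if a column is null. We denote by $T(r,n)$ the maximum of $t(\mathbf H)$ over all $r\times n$ matrices, and by $T_6(r,n)$ the maximum over those without cycles of length $4$.

## III. Achievable error correction capability

All our constructions rely on the following result.

**Theorem 1 [4].** If all columns of $\mathbf H$ have weight at least $v$, and any two share at most $\delta\ge1$ rows, then $t(\mathbf H)\ge\lfloor v/(2\delta)\rfloor$.

### A. Classical constructions

**Lemma 1.** If $t=T_6(r,n)$, then $2t(2t-1)\le r(r-1)/n$.

*Proof:* Assume $t\ge1$ and take a matrix attaining it. Suppose column $i$ meets no row of weight one. For each row in $A_i$ there is then another column meeting $A_i$ in that row only.

Placing $\min\{t,v_i\}$ errors on such columns shows that $t<b_i\le v_i$. Placing errors on $i$ and on $t-1$ such columns shows that $b_i\le v_i-t+1$. Hence $v_i\ge2t$.

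If $j$ columns meet a row of weight one, the others use at most $r-j$ rows. Counting ordered pairs of rows gives
$$(n-j)\,2t(2t-1)\le(r-j)(r-j-1).$$
The claim follows from $(r-j)/(n-j)\le r/n$. ∎

The Kautz–Singleton matrices [8] have rows indexed by $X\times\mathbb F_q$, where $X\subseteq\mathbb F_q$ and $|X|=v$. Their columns are the graphs of the polynomials of degree at most $\delta$, so Theorem 1 applies. Deleting columns and adding null rows do not reduce the capability.

First take $\delta=1$, let $q$ be the least prime not below $\sqrt n$, and let $v=\lfloor r/q\rfloor$. Together with Lemma 1, this gives
$$T_6(r,n)=(1+o(1))\frac r{2\sqrt n}\qquad\text{for } r<n=O(r).\tag{1}$$
Next take $\delta=2$, and let $v=q$ be the largest prime not above $\sqrt r$. This gives
$$T(r,n)\ge(1-o(1))\frac{\sqrt r}4\qquad\text{for } r<n\le \tfrac12r^{3/2}.\tag{2}$$

### B. A construction in characteristic two

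Comparing (1) and (2) suggests that cycles of length $4$ become useful at rate $3/4$. They become useful earlier, because many parabolas avoid a common set of rows of positive density. The use of the trace and of an additive subgroup below is inspired by Denniston's maximal arcs [19].

**Theorem 2.** Let $q=2^h$ and $2\le m\le h$. There is an $r\times n$ matrix $\mathbf H$ with
$$r=(1-2^{-m})q^2,\qquad n=\tfrac12(2^m-1)q(q-1),\qquad t(\mathbf H)\ge q/4 .$$

*Proof:* Let $C$ be an $m$-dimensional $\mathbb F_2$-subspace of $\mathbb F_q$, and let $\mathrm{Tr}$ be the trace onto $\mathbb F_2$. The rows are the pairs $(x,y)\in\mathbb F_q^2$ such that $\mathrm{Tr}(cy)=1$ for some $c\in C$. Their number is $(1-2^{-m})q^2$.

The columns are the graphs of the polynomials
$$f(x)=cb^2x^2+bx+d,\qquad c\in C\setminus\{0\},\quad b\ne0,\quad \mathrm{Tr}(cd)=1 .$$
The coefficients determine $(b,c,d)$, so there are $n$ distinct polynomials. For every $x$,
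$$\mathrm{Tr}(cf(x))=\mathrm{Tr}\big((cbx)^2+cbx\big)+\mathrm{Tr}(cd)=1 .$$
Hence all $q$ points of each graph are rows. Two graphs share at most two points, and Theorem 1 applies. ∎

For $m=3$, the capability is at least $\sqrt{r/14}$ and $r/n\to1/4$. For instance, $q=32$ yields an $896\times3472$ matrix correcting $8$ errors, whereas Lemma 1 gives $T_6(896,3472)\le7$.

## IV. Upper bound for arbitrary parity-check matrices

Let
$$\varphi(\rho)=\max\left\{\rho,\ \frac{1+\rho}4\right\}.$$
The two expressions coincide at $\rho=1/3$.

### A. Preliminary results

Errors can cancel in a check, so covering half of a column does not imply a wrong decision. We cover the whole column and keep a random half of the cover.

**Lemma 2.** With $\tau=\tau(\mathbf H)$, we have $t(\mathbf H)\le\tau/2+\sqrt{\tau\ln(2r)/2}$.

*Proof:* Put $t=t(\mathbf H)$. We may assume $t>\tau/2$, so no column is null. Take $\tau$ other columns covering some $A_i$, and let $E$ be a uniformly random subset of them. With errors on $E$, each check in $A_i$ is unsatisfied with probability $1/2$. Hence $\mathbb E\sigma_i=v_i/2$.

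If $|E|<t$, both $E$ and $E\cup\{i\}$ are corrected. Their counters at $i$ are $\sigma_i$ and $v_i-\sigma_i$, so $\sigma_i<b_i\le v_i-\sigma_i$. This forces $\sigma_i\le(v_i-1)/2$. Therefore
$$\frac{v_i}2\le\frac{v_i-1}2+v_i\Pr\{|E|\ge t\}.$$
By Hoeffding's inequality, $1/(2r)\le\Pr\{|E|\ge t\}\le e^{-2(t-\tau/2)^2/\tau}$, which is the claim. ∎

The next lemma converts a large cover number into weights. Linear programming duality does this for fractional covers, with the constraint $\|\mathbf a_I\|_1\le1$. For integer covers, it suffices to relax this constraint to the Euclidean norm within the cliques of one graph of bounded degree.

**Lemma 3.** For every integer $D\ge1$ and every $0<\beta<1$ there is $\Delta$ with the following property. Let $\mathcal I$ be a family of sets of size at most $D$, whose union $A$ is finite and nonempty. Let $\operatorname{cov}(A)$ be the least number of members covering $A$. Then there are weights $\mathbf a\in(0,1]^A$ and a graph $G$ on $A$, of maximum degree at most $\Delta$, such that:

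1. $\sum_{x\in A}a_x\ge\operatorname{cov}(A)-\beta|A|$;
2. every $I\in\mathcal I$ has a partition into cliques $Q$ of $G$ with $\sum_Q\|\mathbf a_Q\|\le1$.

Appendices A and B contain the proof. The rate $2/3$ originates from the following inequality.

**Lemma 4.** Let $0\le\rho\le1$ and $\kappa(\alpha)=\varphi(\rho)-\rho\alpha^2$. If $\alpha_l\ge0$ and $\sum_l\alpha_l\le1$, then for all real $U_l$,
$$\sum_{l\ne l'}\alpha_l\alpha_{l'}U_lU_{l'}\le\sum_l\kappa(\alpha_l)U_l^2.\tag{3}$$

*Proof:* Since $2U_lU_{l'}\le U_l^2+U_{l'}^2$, the left side is at most $\sum_l\alpha_l(1-\alpha_l)U_l^2\le\frac14\sum_lU_l^2$. This is the case $\rho=0$.

For $\rho=1/3$, put $\chi(\alpha)=3\alpha^2/(1+2\alpha^2)$. We claim that $\sum_l\chi(\alpha_l)\le1$. The ratio $\chi(\alpha)/\alpha$ increases from $0$ to $1$ on $(0,1/2]$, so the claim holds if all $\alpha_l\le1/2$.

If some $\alpha_l=\alpha>1/2$, put $\alpha'=1-\alpha$. The same monotonicity bounds the sum by $\chi(\alpha)+\chi(\alpha')$. This is at most $1$ exactly when $\alpha^2+\alpha'^2+8\alpha^2\alpha'^2\le1$, which follows from $\alpha\alpha'\le1/4$.

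The Cauchy–Schwarz inequality now gives
$$\Big(\sum_l\alpha_lU_l\Big)^2\le\sum_l\frac{1+2\alpha_l^2}3U_l^2 .$$
Subtracting $\sum_l\alpha_l^2U_l^2$ proves (3) with $\kappa(\alpha)=(1-\alpha^2)/3$.

For $0<\rho<1/3$, the function $\kappa$ is the combination of these two cases with coefficients $1-3\rho$ and $3\rho$. For $\rho>1/3$, we have $\kappa(\alpha)=\rho(1-\alpha^2)\ge(1-\alpha^2)/3$. ∎

### B. Bounds on the cover number and on the capability

**Theorem 3.** As $r\to\infty$, uniformly over all $n>r$ and all $\mathbf H\in\mathbb F_2^{r\times n}$,
$$\tau(\mathbf H)\le\sqrt{r\,\varphi(r/n)}+o(\sqrt r).$$

*Proof:* Fix an integer $K\ge2$ and put $\rho=r/n$.

*Step 1: removing heavy columns and large intersections.* While some column has more than $K\sqrt r$ ones in the remaining rows, delete it together with those rows. (This operation is standard; see [10].) There are at most $\sqrt r/K$ deletions, and the ratio of rows to columns does not increase. Call the result $\mathbf H_1$.

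Now treat each column $i$ of $\mathbf H_1$ separately. While another column of $\mathbf H_1$ contains more than $K^2$ of the points left in $A_i$, remove those points from $A_i$. This takes at most $\sqrt r/K$ steps per column.

The resulting matrix $\mathbf H_2$ has column weights at most $K\sqrt r$ and column intersections at most $K^2$. A cover in $\mathbf H_2$ extends to a cover in $\mathbf H$ by adding the columns used in the two procedures. Hence
$$\tau(\mathbf H)\le\tau(\mathbf H_2)+2\sqrt r/K.\tag{4}$$
If $\mathbf H_2$ has a null column, (4) already implies the bound (9) below. We assume it has none.

*Step 2: passing to a minimal submatrix.* Choose an inclusion-minimal nonempty set $J$ of columns of $\mathbf H_2$ meeting at most $\rho|J|$ rows. Let $\mathbf H_3$ consist of these columns and of the $r'=\rho'|J|$ rows they meet. Then $\rho'\le\rho$, $r'\le r$, $|J|\ge2$ and $\tau(\mathbf H_2)\le\tau(\mathbf H_3)$.

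Every nonempty proper subset $J'\subset J$ meets more than $\rho'|J'|$ rows. No row of $\mathbf H_3$ has weight one, since deleting its column would contradict minimality. From now on, $A_i$ denotes a support in $\mathbf H_3$.

Apply Lemma 3 to each family $\{A_i\cap A_j:j\ne i\}$, with $D=K^2$ and $\beta=K^{-2}$. We obtain weights $a_{ix}\in(0,1]$ for $x\in A_i$, and graphs $G_i$ of maximum degree at most $\Delta=\Delta(K)$. They satisfy
$$\sum_xa_{ix}\ge s:=\tau(\mathbf H_3)-\sqrt r/K.\tag{5}$$
Set $a_{ix}=0$ for $x\notin A_i$.

*Step 3: scaling.* As in Sinkhorn's matrix scaling [20], we seek $\omega_i>0$ such that $L_x=\sum_i\omega_ia_{ix}$ and $\theta_{ix}=\omega_ia_{ix}/L_x$ satisfy
$$\sum_i\theta_{ix}=1,\qquad\sum_x\theta_{ix}=\rho'.\tag{6}$$
The first identity is automatic. With $\omega_i=e^{z_i}$, the second holds at any minimum of
$$F(\mathbf z)=\sum_x\ln\Big(\sum_ia_{ix}e^{z_i}\Big)-\rho'\sum_iz_i .$$

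Adding a constant to all $z_i$ leaves $F$ unchanged, so let $\min_iz_i=0$. Put $J_u=\{i:z_i>u\}$. Up to an additive constant, $F$ is at least
$$\sum_x\max_{i:\,x\in A_i}z_i-\rho'\sum_iz_i=\int_0^\infty\Big(\Big|\bigcup_{i\in J_u}A_i\Big|-\rho'|J_u|\Big)du .$$
By Step 2, this is at least a fixed positive multiple of $\max_iz_i$. So the minimum exists.

*Step 4: counting pairs of rows.* Say that column $i$ *separates* the ordered pair $(x,y)$ if $x$ and $y$ are distinct points of $A_i$ that are not adjacent in $G_i$. Define
$$M_{xy}=\sum_{i\text{ separating }(x,y)}\omega_ia_{ix}a_{iy},\qquad \Sigma=\sum_{x,y}\frac{M_{xy}^2}{L_xL_y}.$$
By (5), $\sum_{x,y}M_{xy}\ge(s-\Delta-1)\sum_xL_x$. The Cauchy–Schwarz inequality then gives
$$s-\Delta-1\le\sqrt\Sigma.\tag{7}$$

Expanding the squares, we have $\Sigma=\sum_{i,j}C_{ij}$, where, with $u_x=\sqrt{\theta_{ix}\theta_{jx}}$,
$$C_{ij}=\sum_{(x,y)\text{ separated by }i\text{ and }j}u_xu_y\sqrt{a_{ix}a_{iy}a_{jx}a_{jy}} .$$
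For $i=j$, equation (6) yields
$$C_{ii}\le\Big(\sum_x\theta_{ix}a_{ix}\Big)^2\le\rho\sum_x\theta_{ix}a_{ix}^2 .$$

For $i\ne j$, bound the square root by $(a_{ix}a_{iy}+a_{jx}a_{jy})/2$. Partition $A_i\cap A_j$ into cliques $Q$ of $G_i$ as in Lemma 3. Let $\alpha_Q$ and $U_Q$ be the Euclidean norms of $(a_{ix})_{x\in Q}$ and $(u_x)_{x\in Q}$. Points separated by $i$ lie in different cliques. Summing over the pairs that occur in $C_{ij}$, and using Lemma 4, we get
$$\sum u_xu_ya_{ix}a_{iy}\le\sum_{Q\ne Q'}\alpha_Q\alpha_{Q'}U_QU_{Q'}\le\sum_Q\kappa(\alpha_Q)U_Q^2\le\sum_x\kappa(a_{ix})\theta_{ix}\theta_{jx}.$$
The last step holds because $\kappa$ is decreasing and $a_{ix}\le\alpha_Q$ for $x\in Q$.

The same estimate holds with $i$ and $j$ exchanged. Since $\kappa\ge0$ on $[0,1]$ and $\sum_j\theta_{jx}=1$, we obtain $\sum_{i\ne j}C_{ij}\le\sum_{i,x}\theta_{ix}\kappa(a_{ix})$. Therefore
$$\Sigma\le\sum_{i,x}\theta_{ix}\big(\rho a_{ix}^2+\kappa(a_{ix})\big)=\varphi(\rho)\,r'\le\varphi(\rho)\,r.\tag{8}$$

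Combining (4), (5), (7) and (8),
$$\tau(\mathbf H)\le\sqrt{r\varphi(\rho)}+3\sqrt r/K+\Delta(K)+1.\tag{9}$$
Since $K$ is arbitrary, the theorem follows. ∎

We can now state the main result.

**Theorem 4.** As $r\to\infty$, uniformly in $n>r$,
$$T(r,n)\le\left(\tfrac12+o(1)\right)\sqrt{r\,\varphi(r/n)}.\tag{10}$$
For sequences of sizes with $r\to\infty$ and $1-r/n\to R$, the following hold.

1. If $R\le2/3$, both $T(r,n)$ and $T_6(r,n)$ equal $(1+o(1))\,r/(2\sqrt n)$.
2. If $2/3<R\le1$ and $n\le r^{3/2}/2$, then
$$\max\{4(1-R),1\}-o(1)\le\frac{16\,T(r,n)^2}r\le2-R+o(1).$$
3. For every $5/7<R<1$, some sequence satisfies $\liminf T/T_6>1$. For $3/4<R<1$, every sequence does.

*Proof:* Lemma 2 and Theorem 3 give (10), since $\varphi\ge1/4$. Items 1 and 2 follow from (1), (2) and (10).

For $R>3/4$, equations (1) and (2) give $\liminf(T/T_6)^2\ge1/(4(1-R))>1$. For $5/7<R\le3/4$, take $m=3$ in Theorem 2 and delete columns so that the rate tends to $R$. Then $T^2\ge r/14$, and (1) gives $\liminf(T/T_6)^2\ge2/(7(1-R))>1$. ∎

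**Corollary 1.** Fix $\lambda>1$. As $d\to\infty$, every $d$-disjunct $r\times n$ matrix with $n\ge\lambda r$ satisfies
$$r\ge\left(\min\left\{\lambda,\ \frac{4\lambda}{\lambda+1}\right\}-o(1)\right)d^2 .$$
The constant is best possible for $\lambda\le3$.

*Proof:* Apply Theorem 3 with $\tau>d$. The matrices used for (1) are $(v-1)$-disjunct, with $v^2=(1+o(1))r/\lambda$ when $n=\lceil\lambda r\rceil$. ∎

### C. Comparison with previous approaches

Combined with Lemma 2, the bounds in [11], [12] give $T(r,n)\le(1/2+o(1))\sqrt r$ at every rate. Table I compares this value with our results.

**Table I.** Asymptotic capability divided by $\sqrt r$. Starred entries hold for the sizes in Theorem 2. The last row assumes $n\le r^{3/2}/2$.

| $R$ | Best without $4$-cycles | Achievable | Bound (10) | [11], [12] with Lemma 2 |
|---|---|---|---|---|
| $1/2$ | 0.354 | 0.354 | 0.354 | 0.5 |
| $2/3$ | 0.289 | 0.289 | 0.289 | 0.5 |
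| $5/7$ | 0.267 | 0.267 | 0.283 | 0.5 |
| $3/4$ | 0.250 | 0.267* | 0.280 | 0.5 |
| $7/8$ | 0.177 | 0.258* | 0.265 | 0.5 |
| $\to1$ | 0 | 0.250 | 0.250 | 0.5 |

The two bounds on $T$ in item 2 of Theorem 4 differ asymptotically by a factor of at most $\sqrt5/2<1.12$.

The projective bundle codes in [6] have $r=q^2+q+1$ and $n=2r$, with a guarantee of $\lfloor(q+1)/4\rfloor$ errors. At that size, the optimum is asymptotically larger by a factor of exactly $\sqrt2$, and it is attained with lighter columns.

## V. Application to cryptography

The cryptosystems in [1] use matrices $\mathbf H=[\mathbf H_0\ \cdots\ \mathbf H_{n_0-1}]$ made of $n_0\in\{2,3,4\}$ circulant blocks of size $p$. The public key has $(n_0-1)p$ bits.

**Corollary 2.** Suppose that one BF iteration on such a matrix corrects all errors of weight at most $t$. Then, as $t\to\infty$,
$$p\ge(c_{n_0}-o(1))\,t^2,\qquad c_2=8,\quad c_3=12,\quad c_4=64/5 .$$
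The constants $c_2$ and $c_3$ are attained by regular matrices of this form, along an infinite sequence of sizes.

*Proof:* The inequalities are (10) with $r=p$ and $n=n_0p$.

For tightness, let $q>3$ be prime and $p=(q^2-1)/n_0$. By Bose's theorem [21], there is a set $Z$ of $q$ residues modulo $q^2-1$ whose nonzero differences are all distinct. For $0\le l<n_0$, put $Z_l=\{z\in\mathbb Z_p:n_0z+l\in Z\}$.

The nonzero differences within the sets $Z_l$ are all distinct, including those from different values of $l$. Hence the circulant blocks with supports $Z_l$ form a matrix without cycles of length $4$, and $\sum_l|Z_l|(|Z_l|-1)\le p$.

Since $\sum_l|Z_l|=q$, it follows that $\sum_l(|Z_l|-q/n_0)^2\le q$. We can thus trim the supports to a common size $v\ge q/n_0-\sqrt q$. Theorem 1 guarantees $t=\lfloor v/2\rfloor$ errors, and $p=(4n_0+o(1))t^2$. ∎

These matrices are algebraic and are not proposed as secret keys. They show that, for two or three blocks, the lower bound cannot be improved by using the quasi-cyclic structure. That bound applies to any key selection procedure aiming at zero failures in one iteration. It does not cover the positive failure probabilities also studied in [5], and its error term is too weak for concrete parameters.

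## VI. Conclusion

We have determined the asymptotically largest capability of one parallel BF iteration for all positive design rates up to $2/3$, over arbitrary matrices and thresholds. In this range, neither irregularity nor cycles of length $4$ improve on the classical constructions. Such cycles start to help at a rate between $2/3$ and $5/7$. The exact location of this transition remains open, as does the exact constant at each fixed rate above $2/3$.

## Appendix A

This appendix proves a rounding result needed for Lemma 3, whose notation we keep. Put $v=|A|$, and let $\mathcal Q$ be the family of nonempty subsets of members of $\mathcal I$. For $B\subseteq A$, let $\operatorname{cov}(B)$ be the least number of members of $\mathcal I$ covering $B$.

Let $\varepsilon$ be the reciprocal of a positive integer. For $\nu\in[0,\infty)^{\mathcal Q}$, take independent Poisson variables $Z_Q$ with means $\varepsilon\nu_Q$. Let $U$ be the union of the sets $Q$ with $Z_Q>0$, and define
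$$\Lambda(\nu)=\varepsilon^{-1}\,\mathbb E\operatorname{cov}(U).$$
This function is smooth and satisfies $\Lambda(0)=0$.

For a Poisson variable $Z$ with mean $\mu>0$ and a bounded function $F$,
$$\frac d{d\mu}\mathbb EF(Z)=\mathbb E[F(Z+1)-F(Z)]=\frac1\mu\,\mathbb E[F(Z)(Z-\mu)].$$
The first equality gives
$$\frac{\partial\Lambda}{\partial\nu_Q}=w_Q:=\mathbb E[\operatorname{cov}(U\cup Q)-\operatorname{cov}(U)]\in[0,1],\qquad\frac{\partial^2\Lambda}{\partial\nu_Q\partial\nu_{Q'}}=\varepsilon k_{QQ'},\quad|k_{QQ'}|\le1.\tag{11}$$

Apply Bessel's inequality to the $\{0,1\}$-valued variable $\operatorname{cov}(U\cup Q)-\operatorname{cov}(U)$ and to the orthogonal variables $Z_{Q'}-\varepsilon\nu_{Q'}$. By the second equality,
$$\sum_{Q'}\varepsilon\nu_{Q'}k_{QQ'}^2\le1\qquad\text{for every }Q.\tag{12}$$

Finally, if the sets with $\nu_Q\ge1$ cover $A$, then
$$\operatorname{cov}(A)\le\Lambda(\nu)+\varepsilon v.\tag{13}$$
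To see this, take at most $v$ such sets covering $A$, and distribute them independently and uniformly among $1/\varepsilon$ groups. A set enters a given group with probability $\varepsilon$, whereas $\Pr\{Z_Q>0\}\ge\varepsilon-\varepsilon^2$. By coupling, the union of a group has expected cover number at most $\varepsilon\Lambda(\nu)+\varepsilon^2v$. Summing over the groups proves (13).

**Definition 3.** An *assignment* on $B\subseteq A$ is a family $f=(f_Q)_{Q\in\mathcal Q}$ of nonnegative vectors, with $f_Q$ supported on $Q\cap B$, such that $\sum_Qf_Q(y)=1$ for all $y\in B$. We write $|f|$ for the vector $(\|f_Q\|)_{Q\in\mathcal Q}$.

Note that $\sum_Q\|f_Q\|\le\sum_Q\|f_Q\|_1=|B|$.

**Lemma 5.** Let $0<\gamma<1$, and choose $\varepsilon$ so that $\zeta:=\varepsilon/(4\gamma^5)$ satisfies $\zeta+\varepsilon(D+1)^2<\gamma$. Then every assignment $f$ on $A$ satisfies
$$\operatorname{cov}(A)\le\Lambda(|f|)+(2D+5)\gamma v .$$

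*Proof:* *Step 1: sparsification.* For each $f_Q\ne0$, take an independent Poisson variable $Y_Q$ with mean $\|f_Q\|/\gamma^2$, and put $f'_Q=\gamma^2Y_Qf_Q/\|f_Q\|$. Put $f'_Q=0$ otherwise.

By Jensen's inequality, $\mathbb E[1-e^{-\varepsilon\|f'_Q\|}]\le1-e^{-\varepsilon\|f_Q\|}$. Independence and the monotonicity of $\operatorname{cov}$ then give $\mathbb E\Lambda(|f'|)\le\Lambda(|f|)$.

Each sum $c_y=\sum_Qf'_Q(y)$ has mean $1$ and variance $\gamma^2\sum_Qf_Q(y)^2/\|f_Q\|\le\gamma^2$. The number $m'$ of nonzero vectors $f'_Q$ has mean at most $v/\gamma^2$. Hence some outcome satisfies
$$\Lambda(|f'|)+\sum_y\max\{1-c_y,0\}+\gamma^3m'\le\Lambda(|f|)+2\gamma v .$$

Decrease entries where $c_y>1$, and assign each deficit $1-c_y>0$ to the singleton $\{y\}$. This gives an assignment $f''$ on $A$ using a family $\mathcal S$ of at most $m'+v$ sets. By (11),
$$\Lambda\big(|f''|+\gamma^3\mathbf 1_{\mathcal S}\big)\le\Lambda(|f|)+3\gamma v.\tag{14}$$

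*Step 2: an extremal state.* A *state* consists of a set $B\subseteq A$, a family $\mathcal C\subseteq\mathcal S$ covering $A\setminus B$, and an assignment $g$ on $B$ using only sets of $\mathcal S$. Put
$$\nu=\gamma^3\mathbf 1_{\mathcal S}+\mathbf 1_{\mathcal C}+|g|,\qquad\Phi=\Lambda(\nu)+\gamma\sum_Q\psi(\|g_Q\|)+\gamma|B|,$$
where $\psi(u)=2Du-u^2$. On the relevant interval $[0,\sqrt D]$, the function $\psi$ is nonnegative, nondecreasing and concave.

By compactness, some state minimizes $\Phi$. Comparing it with the state $(A,\varnothing,f'')$ and using (14), we get
$$\Phi\le\Lambda(|f|)+(2D+4)\gamma v .$$
If $B=\varnothing$, the lemma follows from (13) and $\varepsilon\le\gamma$. Suppose then that $B\ne\varnothing$.

*Step 3: few sets are in use.* Let $m$ be the number of nonzero vectors $g_Q$. Replace each of them by $(1+d_Q/\|g_Q\|)g_Q$, which changes its norm by $d_Q$. For small $\mathbf d$, the result is an assignment provided that $\sum_Qd_Qg_Q/\|g_Q\|=0$. These $|B|$ equations define a subspace of dimension at least $m-|B|$.

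By minimality, the Hessian $\varepsilon(k_{QQ'})-2\gamma\mathbf I$ is positive semidefinite on this subspace. So the $m\times m$ matrix $\varepsilon(k_{QQ'})$ has at least $m-|B|$ eigenvalues not below $2\gamma$.

By (12) and $\nu_{Q'}\ge\gamma^3$, the squares of the entries of this matrix sum to at most $\varepsilon m/\gamma^3$. Hence $m-|B|\le\zeta m$. Since $\sum_Q\|g_Q\|_1=|B|$, some set $Q_0$ satisfies
$$\|g_{Q_0}\|_1\ge1-\zeta.\tag{15}$$

*Step 4: selecting $Q_0$ improves the state.* Put $W_Q=w_Q+\gamma\psi'(\|g_Q\|)\ge w_Q$. Mass can be moved in both directions between two positive entries at the same point $y$. By minimality, the partial derivative $W_Qg_Q(y)/\|g_Q\|$ therefore has a common value $\pi_y$ over all $Q$ with $g_Q(y)>0$. In particular,
$$\pi_y=\sum_{Q:\,g_Q\ne0}W_Q\,g_Q(y)^2/\|g_Q\| .$$

Let $P$ be the support of $g_{Q_0}$, and let $u=\|g_{Q_0}\|$. Add $Q_0$ to $\mathcal C$, remove $P$ from $B$, and restrict $g$ accordingly. Each nonzero norm $\|g_Q\|$ decreases by an amount $\ell_Q$ with
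$$\frac{\sum_{y\in P}g_Q(y)^2}{2\|g_Q\|}\le\ell_Q\le\sum_{y\in P}g_Q(y).$$
For $Q_0$, the decrease $\ell_{Q_0}=u$ exceeds this lower bound by $u/2$. Consequently,
$$\sum_QW_Q\ell_Q\ge\frac12\sum_{y\in P}\pi_y+\frac12W_{Q_0}u=\frac{W_{Q_0}}2\left(\frac{\|g_{Q_0}\|_1}u+u\right)\ge W_{Q_0}\sqrt{1-\zeta}\ge w_{Q_0}-\zeta,$$
where we used the arithmetic–geometric mean inequality and (15).

The vector $\nu$ changes by at most $D+1$ in $\|\cdot\|_1$. By Taylor's formula, (11) and the concavity of $\psi$, the change in $\Phi$ is at most
$$w_{Q_0}-\sum_QW_Q\ell_Q+\varepsilon(D+1)^2-\gamma\le\zeta+\varepsilon(D+1)^2-\gamma<0 .$$
This contradicts minimality. ∎

## Appendix B

We now prove Lemma 3. Take $\gamma=\beta/(2D+9)$, choose $\varepsilon$ as in Lemma 5, and put
$$c=\operatorname{cov}(A)-(2D+7)\gamma v .$$

*Step 1: choosing prices for the sets.* Let $\nu^0$ equal $\gamma$ on singletons and $0$ elsewhere. Minimize
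$$\Lambda(\nu^0+z|f|)-zc$$
over $z\in[0,1]$ and all assignments $f$ on $A$. At $z=0$ the value is at most $\gamma v$, by (11). At $z=1$ it is at least $2\gamma v$, by Lemma 5. So a minimizer $(z,f)$ has $z<1$. From now on, $U$ and $w_Q$ refer to $\nu=\nu^0+z|f|$.

Let $g$ be any assignment on $A$, and let $s>0$ be small. The pair consisting of $z+s$ and $(zf+sg)/(z+s)$ is admissible, and $|zf+sg|\le z|f|+s|g|$ entrywise. Minimality and the monotonicity of $\Lambda$ give $\Lambda(\nu+s|g|)-\Lambda(\nu)\ge sc$. Letting $s\to0$,
$$\sum_Qw_Q\|g_Q\|\ge c\qquad\text{for every assignment }g\text{ on }A.\tag{16}$$

*Step 2: obtaining the weights.* For $\mathbf x\in\mathbb R^A$, let $N(\mathbf x)$ be the infimum of $\sum_Qw_Q\|g_Q\|$ over all decompositions $\mathbf x=\sum_Qg_Q$ with real $g_Q$ supported on $Q$. This is a seminorm.

The absolute values of any decomposition of the all-one vector dominate an assignment. Hence $N(\mathbf 1)\ge c$, by (16). The Hahn–Banach theorem gives a vector $\mathbf a'$ with $\sum_xa'_x\ge c$ and $\langle\mathbf a',\mathbf x\rangle\le N(\mathbf x)$ for all $\mathbf x$. Testing vectors supported on $Q$, we obtain
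$$\|\mathbf a'_Q\|\le w_Q\qquad\text{for all }Q\in\mathcal Q.\tag{17}$$
Taking absolute values, we may assume $0\le a'_x\le1$.

*Step 3: obtaining the graph.* For $Y\subseteq A$, define
$$m_Y=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}\,\mathbb E\operatorname{cov}(U\cup Y').$$
By Möbius inversion, $w_Q=\sum_{\varnothing\ne Y\subseteq Q}m_Y$.

Because of $\nu^0$, the set $U$ is distributed as the union of two independent random sets, one of which contains each point independently with probability $\mu=1-e^{-\varepsilon\gamma}$. Let $\xi_x$ be the indicators of that set.

Fix $y\in A$ and put $X=\operatorname{cov}(U\cup\{y\})-\operatorname{cov}(U)\in\{0,1\}$. For any function $F$ of one indicator $\xi$, we have $\mathbb E[F(\xi)(\xi-\mu)]=\mu\,\mathbb E[F(1)-F(\xi)]$. Applying this to each point of a set $Y\not\ni y$ gives
$$\mathbb E\Big[X\prod_{x\in Y}(\xi_x-\mu)\Big]=\mu^{|Y|}m_{Y\cup\{y\}} .$$
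The products are orthogonal, with second moments at most $\mu^{|Y|}$. Bessel's inequality therefore yields
$$\sum_{Y\not\ni y}\mu^{|Y|}m_{Y\cup\{y\}}^2\le1.\tag{18}$$

Put $\eta=\gamma2^{-D}$, and call $Y$ *heavy* if $|Y|\le D$ and $|m_Y|>\eta$. By (18), each point belongs to at most $\mu^{-D}\eta^{-2}$ heavy sets.

Let $G_0$ join two distinct points when they lie in a common heavy set. Let $G$ join two distinct points when their distance in $G_0$ is less than $D$. The maximum degree of $G$ is bounded in terms of $D$ and $\beta$ only.

*Step 4: verifying the two properties.* Partition a nonempty $I\in\mathcal I$ into the connected components $Q$ of the subgraph of $G_0$ induced on $I$. These components are cliques of $G$. A subset of $I$ meeting two components is not heavy. Thus, by (17),
$$\sum_Q\|\mathbf a'_Q\|\le\sum_Qw_Q\le w_I+2^D\eta\le1+\gamma .$$

Finally, put $a_x=(1-2\gamma)a'_x+\gamma/D\in(0,1]$. Then
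$$\sum_Q\|\mathbf a_Q\|\le(1-2\gamma)(1+\gamma)+\gamma\le1,\qquad\sum_xa_x\ge c-2\gamma v=\operatorname{cov}(A)-\beta v .$$
This proves Lemma 3. ∎
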